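# The sample complexity of the optimal expected-distance separating halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two populations may be discriminated by the halfspace that minimises the expected distance from misclassified points to its boundary. We determine how well this halfspace can be learned from $n$ independent observations, when the data are bounded in the gauges that measure the distances and no classification constraints are imposed. The error is the additive excess of expected distance, in the worst case over all distributions, all dimensions and all gauges of a given kind.

Up to factors $n^{o(1)}$, the best attainable error is $n^{-1/2}$ when both populations use the same norm. It is $n^{-3/7}$ when they use two different norms or one common gauge, and $n^{-2/5}$ when they use two arbitrary gauges. Thus the dimension never has to enter the sample size, even for norms such as $\ell_1$, for which uniform convergence fails. The bounds concern the number of observations, not the running time.

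**Keywords.** Separating halfspace, gauge distance, sample complexity, minimax rate, discriminant analysis.

## 1 Problem statement

Two populations $C_A,C_B$ are described by a random pair $(X,Y)$ in $\mathbb R^d\times\{-1,1\}$, where $Y=1$ stands for $C_A$. A halfspace $\sigma=(u,\beta)$, with $u\ne0$, assigns $x$ to $C_A$ when $\langle u;x\rangle<\beta$. A misclassified point is charged its distance to the correct side, measured by a gauge $\gamma_A$ or $\gamma_B$ according to its population. A gauge is a sublinear function that is positive away from the origin, and its dual is $\gamma^\circ(u)=\max\{\langle u;x\rangle:\gamma(x)\le1\}$. By the distance formula of [14], the expected charge is

$$
f(\sigma)=\frac{\mathbb E[(\langle u;X\rangle-\beta)^+;\,Y=1]}{\gamma_A^\circ(-u)}+\frac{\mathbb E[(\beta-\langle u;X\rangle)^+;\,Y=-1]}{\gamma_B^\circ(u)} .\tag{1}
$$

We write $f^*$ for its infimum.

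Mangasarian [12] introduced this criterion for finite data and one norm; see [3] for geometric algorithms. Carrizosa and Plastria [5] extended it to arbitrary distributions and gauges, and studied existence, balancing and localization of optimal halfspaces. They take the distribution as known, while observing that in practice it is estimated from a sample. We ask how large that sample has to be.

**Assumption 1** Almost surely, $\gamma_A(\pm X)\le1$ and $\gamma_B(\pm X)\le1$.

**Assumption 2** All halfspaces are allowed: no points are forced to be correctly classified.

A *rule* knows the gauges, receives $n$ independent copies of $(X,Y)$, and returns a halfspace $\hat\sigma$, possibly at random. The minimax error is

$$
\mathcal E_n(\gamma_A,\gamma_B)=\inf_{\text{rules}}\ \sup_{\text{distributions}}\ \big(\mathbb E f(\hat\sigma)-f^*\big).
$$

Put $\bar n=n/\ln^5n$. Our main result is the following.

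**Theorem 1** *Under Assumptions 1 and 2, the supremum of $\mathcal E_n(\gamma_A,\gamma_B)$ over all dimensions and all pairs of the indicated kind lies between the following bounds, where $c,C>0$ are absolute constants.*

| Distances | Lower bound | Upper bound |
|---|---|---|
| positive multiples of one norm | $c\,n^{-1/2}$ | $C\,\bar n^{-1/2}$ |
| two norms | $n^{-3/7-o(1)}$ | $C\,\bar n^{-3/7}$ |
| one gauge, $\gamma_A=\gamma_B$ | $n^{-3/7-o(1)}$ | $C\,\bar n^{-3/7}$ |
| two gauges | $n^{-2/5-o(1)}$ | $C\,\bar n^{-2/5}$ |

Error $\varepsilon$ therefore takes $\varepsilon^{-2}$, $\varepsilon^{-7/3}$ or $\varepsilon^{-5/2}$ observations in the worst case, up to factors $\varepsilon^{-o(1)}$. A particular pair of gauges may be easier.

Standard arguments give error of order $\sqrt{d/n}$ [2]. Bounds free of $d$ are known for linear predictors under smoothness or type conditions on the norm [9, 13], and uniform convergence over the dual unit ball does require such a condition. Theorem 1 requires none. Learning without uniform convergence is known in stochastic convex optimisation [15], but (1) is not convex.

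Closest to our single-norm argument is the theorem of Woodruff and Yasuda [17] on sums of absolute values of linear forms. These sums can be sampled with a number of terms essentially quadratic in the total sensitivity. Theorem 9 below is a one-sided counterpart. The bounds of [11] for one-sided sums depend on the dimension and on the ratio of negative to positive parts, and ours involves neither.

We do not claim that our rules run in polynomial time. The closely related problem of optimising the ratio of the $\ell_1$ and $\ell_2$ norms on a subspace is hard to approximate [4].

Section 2 puts the costs in homogeneous form. Section 3 contains the main idea: any family of halfspaces rich enough to overfit yields a direction of very small cost. Section 4 derives the upper bounds from this, and Section 5 proves the lower bounds.

Throughout, $C$ and $c$ denote absolute positive constants that may change from line to line, and $t^-=(-t)^+$. We take $n$ larger than an absolute constant, which only affects $C$ and $c$. Minimisers are selected measurably. A subscript $n$ on an expectation such as $f$ denotes its empirical version.

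## 2 Homogeneous form of the costs

Let $S=\{x:\gamma_A(\pm x)\le1,\ \gamma_B(\pm x)\le1\}$, and let $h_S$ be its support function. For $g=(u,\beta)\in\mathbb R^{d+1}$ define

$$
\|g\|=\tfrac12\big(h_S(u)+|\beta|\big),\qquad N_A(g)=\max\{\gamma_A^\circ(-u),|\beta|\},\qquad N_B(g)=\max\{\gamma_B^\circ(u),|\beta|\}.
$$

With $Z=\frac Y2(X,-1)$ we have

$$
|\langle g;Z\rangle|\le\|g\|\le\min\{N_A(g),N_B(g)\}.\tag{2}
$$

Set

$$
F_A(g)=\mathbb E[\langle g;Z\rangle^+;Y=1],\qquad F_B(g)=\mathbb E[\langle g;Z\rangle^+;Y=-1],\qquad F=F_A+F_B.\tag{3}
$$

For $g\neq0$ let $\varphi(g)=F_A(g)/N_A(g)+F_B(g)/N_B(g)$, and let $\varphi^*$ be the minimum of $\varphi$.

**Lemma 2** *Every halfspace satisfies $2\varphi\le f$. From any $g\ne0$ one can construct, without knowing the distribution, at most two halfspaces whose charges on $S$ are at most 2, one of which has $f\le2\varphi(g)$. In particular $f^*=2\varphi^*$.*

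**Proof.** The first assertion follows by comparing denominators. For the second we may assume $\beta\ge0$, since changing the signs of $g$ and $Y$ interchanges the populations.

If $\beta\le h_S(u)$, then $f(g)=2\varphi(g)$. If $\beta>h_S(u)$, no point of $C_A$ is charged, and again $f(g)=2\varphi(g)$ provided $\beta\le\gamma_B^\circ(u)$. In both cases we keep $g$.

In the remaining case scale so that $\beta=1>\gamma_B^\circ(u)$. Then $u$ lies on a segment with endpoints $u',u''$ satisfying $\gamma_B^\circ=1$. The affine function $w\mapsto\mathbb E[1-\langle w;X\rangle;Y=-1]$ equals $2\varphi(g)$ at $u$, and equals $f(w,1)$ at both endpoints. So we take $(u',1)$ and $(u'',1)$. All the halfspaces chosen have charges at most 2. □

The lemma and its proof remain valid if the charges of one population are multiplied by a constant in $(0,1]$.

**Remark 3** To obtain expected error $C\varepsilon$, where $\varepsilon\ge\bar n^{-1/2}$, it suffices to produce from two samples of size $n$ a list of at most $n$ vectors, one of which has $\varphi\le\varphi^*+C\varepsilon$ with probability at least $1-Cn^{-1/2}$. Indeed, apply Lemma 2 to the list and return the halfspace that does best on a third sample. By Hoeffding's inequality this choice loses at most $C\sqrt{\ln n/n}$ in expectation. Replacing $n$ by $\lfloor n/3\rfloor$ only changes the constants. □

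## 3 General properties

In this section $E$ is any finite-dimensional space, $\|\cdot\|$ is any norm on it, and $\Omega$ is the dual unit ball. The pair $(Z,Y)$ is arbitrary with $Z\in\Omega$, and $F_A,F_B,F$ are defined by (3). By $K$ we denote either $E$ or a closed halfspace of $E$ whose boundary contains the origin. We put $L=\ln n$.

### 3.1 Capacity and sampling

**Definition 4** A convex subset $\mathcal G$ of the unit ball *shatters* $z_1,\dots,z_k\in\Omega$ at scale $t>0$ if there are reals $r_i$ such that, for every $e\in\{-1,1\}^k$, some $g_e\in\mathcal G$ satisfies

$$
e_i(\langle g_e;z_i\rangle-r_i)\ge t\qquad(i=1,\dots,k).\tag{4}
$$

The *capacity* $\kappa(\mathcal G)$ is the larger of 1 and the supremum of $tk/L$ over all such configurations.

We may always take equality in (4). Indeed, by (4) the image of $\mathcal G$ in $\mathbb R^k$ meets each of the closed orthants centred at any given point of the cube $r+[-t,t]^k$. Being convex, it contains that point. It follows also that $k\le\dim E$ and $t\le1$, so $\kappa(\mathcal G)\le\dim E$.

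We use the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1], see [2, Theorem 12.8], in the following form. Let a class of functions on $2n$ points take values in $[-1,1]$, and let $t\ge1/(4n)$. If the class shatters at most $D$ points at scale $t/4$, then it has a $t$-net in the maximum norm with at most $\exp(C(1+D)L^2)$ elements.

**Lemma 5** *Let $\mathcal G$ have capacity $\kappa$. With probability at least $1-n^{-2}$, all $g\in\mathcal G$ and $J\in\{A,B\}$ satisfy*

$$
\Big|\sqrt{F_{J,n}(g)}-\sqrt{F_J(g)}\Big|\le C\sqrt{\kappa/\bar n}.
$$

**Proof.** Fix $J$, draw a second sample, and write $P_n,P_n'$ for the two empirical means. Let $\psi$ be the integrand of $F_J(g)$, viewed on the $2n$ observations.

For $1\le i\le\lceil\log_2n\rceil$, take a $2^{-i-1}$-net of these functions, subtract $2^{-i-1}$, and take positive parts. This gives approximations $\psi_i$ with $0\le\psi_i\le\psi\le\psi_i+2^{-i}$, taken from a set of at most $\exp(C2^i\kappa L^3)$ functions. Put $\psi_0=0$. The increment $\Delta_i=\psi_i-\psi_{i-1}$ satisfies $|\Delta_i|\le\min\{2^{1-i},\psi\}$, so $\Delta_i^2\le2^{1-i}\psi$.

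Swap corresponding observations of the two samples independently at random. This preserves their joint law. Hoeffding's inequality and a union bound over all increments give, with probability at least $1-n^{-3}$,

$$
|P_n\Delta_i-P_n'\Delta_i|\le C\sqrt{\frac{2^i\kappa L^3\,(P_n+P_n')\Delta_i^2}{n}}\le C\sqrt{\frac{\kappa L^3\,(P_n+P_n')\psi}{n}}
$$

for all $i$ and $g$. Summing over $i$ yields

$$
|P_n\psi-P_n'\psi|\le C\sqrt{\kappa\,(P_n+P_n')\psi/\bar n}+1/n,
$$

and hence $|\sqrt{P_n\psi}-\sqrt{P_n'\psi}|\le C\sqrt{\kappa/\bar n}$.

Now suppose the first sample violates the lemma, with a larger constant, at some $g$. By Chebyshev's inequality, $|\sqrt{P_n'\psi}-\sqrt{F_J(g)}|\le\sqrt{2/n}$ with conditional probability at least $1/2$. The two samples then violate the bound just proved. So the failure probability is at most $2n^{-3}$ for each $J$. □

### 3.2 Cheap directions

High dimension alone provides a direction of small cost. The argument goes back to Grothendieck [8].

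**Lemma 6** *There is $x\in E$ with $\|x\|=1$ and $\mathbb E\langle x;Z\rangle^2\le1/\dim E$. Hence, if $F\ge b\|\cdot\|$ on $E$ with $b>0$, then $\dim E\le b^{-2}$.*

**Proof.** Let $Q=\mathbb E ZZ^T$. If $Q$ is singular, take $x$ in its kernel. Otherwise $\mathbb E Z^TQ^{-1}Z=\dim E$, so some $z\in\Omega$ has $B=z^TQ^{-1}z\ge\dim E$. The vector $x=Q^{-1}z$ satisfies $\|x\|\ge B$ and $\mathbb E\langle x;Z\rangle^2=B$, and we normalise it. □

The next lemma is the basis of the upper bounds. It finds a direction whose errors are largely absorbed by the margin of a member of $\mathcal G$.

**Lemma 7** *Let $\mu$ be a measure on $\Omega$ of mass at most 3, and let $\kappa=\kappa(\mathcal G)>1$. There are a finite family $(g_e)$ in $\mathcal G$ with average $g_0$, a unit vector $x$, and a function $q\ge0$ with $\int q\,d\mu\le1/\kappa$, such that for all $s>0$ and $z\in\Omega$*

$$
\langle sg_0\pm x;z\rangle^+\le2s\,\operatorname{avg}_e\langle g_e;z\rangle^++\frac sn+\frac{q(z)}s.\tag{5}
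$$

**Proof.** Take a shattered configuration with $tk\ge\frac34L\kappa$ and with equality in (4). Define

$$
x_i=\operatorname{avg}_e e_ig_e,\qquad a(z)=(\langle x_i;z\rangle)_{i\le k},\qquad m(z)=\frac1n+\operatorname{avg}_e|\langle g_e;z\rangle|.
$$

Then $a(z_i)$ is $t$ times the $i$-th unit vector of $\mathbb R^k$.

For a Euclidean unit vector $v$, Hoeffding's inequality gives $\operatorname{avg}_e(|\langle v;e\rangle|-L)^+\le L/n$. Since $|\langle g_e;z\rangle|\le1$, we get

$$
\langle v;a(z)\rangle=\operatorname{avg}_e\langle v;e\rangle\langle g_e;z\rangle\le L\,m(z).
$$

Thus $\|a(z)\|_2\le L\,m(z)$, a form of the level-one inequality [16].

Let $Q=\int aa^Tm^{-1}d\mu$. For $v\in\mathbb R^k$ put $x=\sum v_ix_i$ and $q(z)=\langle x;z\rangle^2/(4m(z))$, so that $\int q\,d\mu=v^TQv/4$. If $Q$ is singular, take $v\ne0$ in its kernel. Then $x\neq0$ because $\langle x;z_i\rangle=tv_i$, and we scale $v$ so that $\|x\|=1$.

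Otherwise let $B=\max_{z\in\Omega}a(z)^TQ^{-1}a(z)$, attained at $z^*$. On one hand,

$$
\operatorname{tr}Q^{1/2}=\int\frac{a^TQ^{-1/2}a}{m}\,d\mu\le\int\frac{\|a\|_2}{m}\sqrt B\,d\mu\le3L\sqrt B.
$$

On the other hand, evaluation at $z_i$ gives $(Q^{-1})_{ii}\le B/t^2$. Jensen's inequality in an eigenbasis of $Q$ then gives

$$
(Q^{1/2})_{ii}\ge\big((Q^{-1})_{ii}\big)^{-1/2}\ge t/\sqrt B.
$$

Therefore $tk\le3LB$, so $B\ge\kappa/4$. Take $v=Q^{-1}a(z^*)/B$. By the Cauchy–Schwarz inequality, $|\langle x;z\rangle|\le1$ on $\Omega$, with equality at $z^*$. So $\|x\|=1$ and $\int q\,d\mu=1/(4B)\le1/\kappa$.

Finally, (5) follows from $|\langle x;z\rangle|\le s\,m(z)+q(z)/s$ and the identity

$$
\langle g_0;z\rangle+m(z)=2\operatorname{avg}_e\langle g_e;z\rangle^++1/n.\qquad\square
$$

**Corollary 8** *Let $G(g)=\int\langle g;z\rangle^+d\mu$, with $\mu$ as above. Suppose $G\ge b\|\cdot\|$ on $K$, where $3/n\le b\le1$. If $\mathcal G\subset K$ and $G\le r$ on $\mathcal G$, where $r\ge b$, then $\kappa(\mathcal G)\le16r/b^2$.*

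**Proof.** We may assume $\kappa>1$. Choose the sign of $x$ so that $x\in K$. Then $sg_0+x\in K$, and integrating (5) gives $b(1-s)\le3sr+1/(s\kappa)$. Take $s=b/(8r)$. □

### 3.3 Relative accuracy

From now on $\theta=C_0\,\bar n^{-1/2}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 9** *Let $p$ be a linear form on $E$ and put $G=F+|p|$. Suppose $G\ge b\|\cdot\|$ on $K$, where $\theta\le b\le1$. With probability at least $1-1/n$,*

$$
|F_{J,n}(g)-F_J(g)|\le\frac{\theta}{4b}\,G(g)\qquad\text{for all }g\in K,\ J\in\{A,B\}.
$$

**Proof.** Replace the norm by $\max\{\|g\|,|p(g)|/b\}$. The hypothesis still holds, and the new dual ball contains $Z$ and the two points $\pm p/b$. Let $\mu$ be the law of $Z$ plus a mass $b$ at each of these two points. Then $G$ has the form required by Corollary 8.

Apply Lemma 5 to the $O(\ln n)$ sets $\{g\in K:\|g\|\le1,\ G(g)\le r\}$, where $r=2^ib\le4$ and $i\geq 0$. Their capacities are at most $16r/b^2$. Every unit vector $g\in K$ lies in one of them with $r\le2G(g)$. Hence

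$$
|F_{J,n}(g)-F_J(g)|\le C\Big(\frac r{b\sqrt{\bar n}}+\frac r{b^2\bar n}\Big)\le\frac{C\,G(g)}{b\sqrt{\bar n}}.
$$

The claim follows by homogeneity and the choice of $C_0$. □

## 4 Attainable rates

### 4.1 Single-norm case

Theorem 9 needs a lower bound on the optimal value. When the classes are nearly separable, a suitable choice among the good solutions takes its place.

Keep the setting of Section 3 and fix coordinates in $E$. The *index* of $g\ne0$ is the pair $(k,|g_k|)$, where $g_k$ is the last nonzero coordinate. Indices are ordered lexicographically. Every nonempty compact set of unit vectors has an element of least index.

**Threshold rule.** If some unit vector of $K$ has $F_n\le2\theta$, return one of least index among these. Otherwise return a unit vector of $K$ minimising $F_n$.

**Theorem 10** *Let $F^*$ be the minimum of $F$ over the unit vectors of $K$. With probability at least $1-2/n$, the output $\hat g$ of the threshold rule satisfies $F(\hat g)\le F^*+5\theta$.*

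**Proof.** *Case $F^*>\theta$.* By Hoeffding's inequality at a minimiser of $F$, with probability at least $1-1/n$ either branch of the rule gives $F_n(\hat g)\le F^*+\theta\le2F^*$. Apply Theorem 9 with $b=F^*$ and $p=0$. It gives first $F(\hat g)\le2F_n(\hat g)\le4F^*$, and then $F(\hat g)\le F_n(\hat g)+2\theta$.

*Case $F^*\le\theta$.* Among the unit vectors of $K$ with $F\le\theta$, let $g^0$ have least index, say $(k,t)$. With probability at least $1-1/n$ we have $F_n(g^0)\le2\theta$. Then $\hat g$ lies in the span $E_k$ of the first $k$ coordinate vectors, with $|\hat g_k|\le t$ and $F_n(\hat g)\le2\theta$.

Put $p(g)=\theta g_k/t$. A unit vector of $K\cap E_k$ either has $|g_k|\ge t$, or has smaller index than $g^0$ and so has $F>\theta$. Thus $F+|p|\ge\theta\|\cdot\|$ on $K\cap E_k$. Theorem 9, applied in $E_k$ with $b=\theta$, gives

$$
F(\hat g)\le2\theta+\tfrac12\big(F(\hat g)+\theta\big).
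$$

Hence $F(\hat g)\le5\theta$. □

Now let $\gamma_A$ be a norm and $\gamma_B=\lambda\gamma_A$, where we may assume $\lambda\le1$. Use the norm $N_A$ on $\mathbb R^{d+1}$, and multiply $Z$ by $\lambda$ when $Y=-1$. Lemma 2, in its weighted form for the pair $(\gamma_A,\gamma_A)$, gives $F^*=f^*/2$. Theorem 10 and Remark 3 then prove the first upper bound of Theorem 1.

Moreover $f(\sigma)=2F(\sigma)/\gamma_A^\circ(u)$, so Theorem 9 has the following consequence for the plain sample optimum.

**Corollary 11** *In the single-norm case, under Assumptions 1 and 2, suppose $f^*\ge2\theta$. With probability at least $1-1/n$, all halfspaces satisfy $|f_n(\sigma)-f(\sigma)|\le\theta f(\sigma)/f^*$, and every minimiser of $f_n$ has $f\le f^*+4\theta$.* □

**Example 12** The condition on $f^*$ cannot be dropped. Take the $\ell_1$ norm with $d\ge n^3$. Let $X$ be uniform on the coordinate vectors, and let $Y$ be an independent fair sign. Then $f^*\le1/(2d)$, whereas $f(u,0)=1/2$ for every $u\in\{-1,1\}^d$. With probability at least $1-1/n$ no point is drawn twice, and then one of these halfspaces has $f_n=0$. □

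### 4.2 Mixed norm or gauge distance

We return to the notation of Section 2. Call the pair of gauges *regular* if both are norms or if $\gamma_A=\gamma_B$. In either case

$$
\max\{N_A(-g),N_B(-g)\}=\max\{N_A(g),N_B(g)\}.\tag{6}
$$

The sample optimum may now overfit the population with the smaller denominator. We repair it by adding a cheap direction that enlarges this denominator without reducing the other.

**Theorem 13** *Under Assumptions 1 and 2, $\mathcal E_n(\gamma_A,\gamma_B)\le C\varepsilon$, where $\varepsilon=\bar n^{-3/7}$ for regular pairs and $\varepsilon=\bar n^{-2/5}$ in general.*

**Proof.** We build the list required by Remark 3. Its first entry is the output of the threshold rule for $\|\cdot\|$ and $K=\mathbb R^{d+1}$. Its second entry is a minimiser $\hat g$ of $\varphi_n$ on the first sample. After scaling, and interchanging the populations if necessary, we have

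$$
N_A(\hat g)=1\le N_B(\hat g)=R.
$$

If $R\ge2$, then $R=\gamma_B^\circ(\hat u)$. So there is a linear form $\ell\le N_B$, depending on $u$ only, with $\ell(\hat g)=R$. For $2\le\Lambda\le R$ define

$$
\eta(\Lambda)=\min\Big\{F_A(h)+\frac\Lambda RF_B(h):\ \|h\|=1,\ \ell(h)\ge0\Big\}.\tag{7}
$$

For each power of two $\Lambda$ with $2\le\Lambda\le\min\{R,n\}$, apply the threshold rule to (7). It uses the second sample, with $Z$ multiplied by $\Lambda/R$ when $Y=-1$. By Theorem 10 it returns, with probability at least $1-2/n$, a feasible $h_\Lambda$ of value at most $\eta(\Lambda)+5\theta$. Add $\hat g+\Lambda h_\Lambda$ to the list.

Let $b=\min_{\|g\|=1}F(g)$. By (2), $\varphi^*\le b$. If $b\le\varepsilon$, the first entry has $\varphi\le C\varepsilon$. So assume $b>\varepsilon$. For large $n$ we also have $\varepsilon\ge4\theta$. All the events used below hold together with probability at least $1-Cn^{-1/2}$.

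*1. Only $C_A$ can be overfitted.* By Hoeffding's inequality, $\varphi_n(\hat g)\le\varphi^*+\theta\le2b$. Theorem 9 gives

$$
F(\hat g)\le2F_n(\hat g)\le2R\varphi_n(\hat g)\le4Rb,
$$

and then $F_B(\hat g)\le F_{B,n}(\hat g)+R\theta$. Put $a=F_A(\hat g)$ and $\Delta=a-F_{A,n}(\hat g)\le a$. We obtain

$$
\varphi(\hat g)\le\varphi^*+2\theta+\Delta.\tag{8}
$$

We may therefore assume $a>2\varepsilon$.

*2. Capacity at $\hat g$.* Consider the convex sets

$$
\mathcal G(a',R')=\{g:\ N_A(g)\le1,\ N_B(g)\le R',\ F_A(g)\le a',\ F(g)\le4R'b\}.
$$

Here $a'\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ is at most 2, and $R'$ is either a power of two in $[1,2n]$ or $\infty$. Apply Lemma 5 to these $O(\ln^2n)$ sets, and to those obtained by interchanging the populations. None of them depends on the sample.

Take the least $a'\ge a$ and the least $R'\ge R$. The corresponding set contains $\hat g$; let $\kappa$ be its capacity. Then

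$$
\Delta\le C\sqrt{a\kappa/\bar n},\qquad\kappa\le d+1\le b^{-2},\qquad\kappa\le CR/b.\tag{9}
$$

These bounds come from Lemma 5, Lemma 6 and Corollary 8 respectively. When $R'=\infty$, the third follows from the second, since $R>n\ge1/b$. If $\kappa=1$ we are done by (8), so assume $\kappa>1$.

*3. The price of a repair.* Let $2\le\Lambda\le R$, and let $h$ be feasible in (7) with value $\eta$. Then $N_A(\hat g+\Lambda h)\ge\Lambda-1\ge\Lambda/2$ and $N_B(\hat g+\Lambda h)\ge\ell(\hat g+\Lambda h)\ge R$. Subadditivity of $F_A$ and $F_B$ gives

$$
\varphi(\hat g+\Lambda h)\le\varphi(\hat g)-a+2a/\Lambda+2\eta.\tag{10}
$$

Put $\pi=\min\{1/R,b\}$ for regular pairs, and $\pi=1/R$ in general. We claim that

$$
\eta(\Lambda)\le C\Big(s(a+\Lambda\pi)+\frac1{s\kappa}\Big)\qquad(0<s\le1/8).\tag{11}
$$

Suppose first that $\pi=1/R$. Take $x$ from Lemma 6, with its sign chosen so that $\ell(x)\ge0$. Put $h=x+s(0,2)$, which shifts only the offset. Then $\ell(h)\ge0$, $\|h\|\ge1/2$ and $\langle h;Z\rangle=\langle x;Z\rangle-sY$. The positive part of $\langle h;Z\rangle$ is at most $\langle x;Z\rangle^2/(4s)$ on $C_A$, and at most $2s+\langle x;Z\rangle^2/(4s)$ on $C_B$. Since $\mathbb E\langle x;Z\rangle^2\le1/\kappa$, normalising $h$ gives (11).

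Otherwise the pair is regular and $\pi=b<1/R$. Then $R<n$, so $R'\le2R$. Apply Lemma 7 to $\mathcal G(a',R')$ and the law of $Z$, again with $\ell(x)\ge0$. By (6), $-\ell(g_0)\le N_B(-g_0)\le2R$. Hence $h=x+s(g_0+2\hat g)$ satisfies $\ell(h)\ge0$ and $\|h\|\ge1/2$. The objective of (7) is at most $2a+8\Lambda b$ at $\hat g$ and at every $g_e$. So (5) gives (11).

Optimising $s$ in (11) yields

$$
\eta(\Lambda)\le C\sqrt{(a+\Lambda\pi)/\kappa}+C/\kappa.\tag{12}
$$

By (9),

$$
\pi\le\kappa^{-1/2}\ \text{ for regular pairs},\qquad\pi\le\frac C{\varepsilon\kappa}\ \text{ in general}.\tag{13}
$$

Fix $C_1$ so large that $a\ge C_1\kappa/\bar n$ implies $\Delta\le a/4$.

*4. If $a\ge C_1\kappa/\bar n$, no repair is needed.* When $R<8$ we have $a\le Cb$ and $\kappa\le C/b$, so $\Delta\le C\bar n^{-1/2}$.

When $R\ge8$, use (10) with $\Lambda=8$ and an optimal $h$. Its left side is at least $\varphi^*$, so (8) gives $a\le4\theta+4\eta(8)$. Since $a>8\theta$, it follows that $a\le8\eta(8)$. By (12),

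$$
a\le C\big(\sqrt{\pi/\kappa}+1/\kappa\big).
$$

For regular pairs (13) gives $a\le C\kappa^{-3/4}$, so $a\kappa\le Ca^{-1/3}\le C\varepsilon^{-1/3}=C\varepsilon^2\bar n$. In general it gives $a\kappa\le C\varepsilon^{-1/2}=C\varepsilon^2\bar n$. In both cases $\Delta\le C\varepsilon$ by (9), and $\hat g$ is good enough by (8).

*5. If $a<C_1\kappa/\bar n$, a repair succeeds.* Let $\Lambda$ be the power of two in $[a/\varepsilon,2a/\varepsilon)$. Then $2\le\Lambda\le n$. By (9), also $\Lambda\le CR/(\varepsilon^2\bar n)\le R$ for large $n$. Thus $\hat g+\Lambda h_\Lambda$ is on the list.

We have $\kappa\ge c\varepsilon\bar n$. So (13) gives $\pi\le C\varepsilon^{2/3}$ for regular pairs and $\pi\le C\varepsilon^{1/2}$ in general. In both cases this reads $\pi\le C\varepsilon^3\bar n$. Consequently

$$
\frac{a+\Lambda\pi}\kappa\le\frac C{\bar n}\Big(1+\frac\pi\varepsilon\Big)\le C\varepsilon^2,\qquad\frac1\kappa\le C\varepsilon.
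$$

Hence $\eta(\Lambda)\le C\varepsilon$. By (8), $\varphi(\hat g)-a\le\varphi^*+2\theta$. Now (10) gives $\varphi(\hat g+\Lambda h_\Lambda)\le\varphi^*+C\varepsilon$. □

## 5 Lower bounds

### 5.1 Dimension one

For one norm the usual two-point argument suffices. Take the absolute value on $\mathbb R$, and let $X,Y$ be fair signs with $\mathbb E XY=\delta$. The least cost is $(1+\delta)/2$ for $u>0$, and $(1-\delta)/2$ for $u<0$. When $\delta=\pm c/\sqrt n$, every test based on $n$ observations mistakes the sign of $\delta$ with probability at least $1/4$ for one of the two values. This proves the first lower bound of Theorem 1.

### 5.2 A rigid subspace

For the other bounds we force the rule to guess a long binary word from too few observations. The difficulty is to make the repairs of Section 4.2 expensive. We need many words at which no coordinate can be changed cheaply.

The construction combines the linear relaxation of a code, as in the fractional distance of Feldman, Wainwright and Karger [7], with kernels of random sign matrices, as in Kashin [10].

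For $u=(t,v)\in\mathbb R\times\mathbb R^k$ and $\beta\in\mathbb R$, write in this section

$$
\|u\|=|t|+\|v\|_\infty,\qquad\bar v=\frac1k\sum_ev_e^-,\qquad\omega=\frac1k\sum_e(-v_e-|\beta|)^+.
$$

For regular pairs we use $j=\lceil n^{2/7}\rceil$ and $\alpha=1$. For general pairs we use $j=\lceil n^{2/5}\rceil$ and $\alpha=1/2$.

**Lemma 14** *There exist $k=j^{1+\alpha}n^{o(1)}$, a number $1\le\Gamma=n^{o(1)}$, a subspace $U\subset\mathbb R\times\mathbb R^k$, a set $\Xi\subset\{0,1\}^k$, and linear forms $S_\xi$ on $U$ for $\xi\in\Xi$, with the following properties.*

*Each $(1,\xi)$ belongs to $U$, and $S_\xi(1,\xi)=0$. On some set $I$ of at least $k/\Gamma$ coordinates, every binary pattern occurs in $\Xi$. For all $u=(t,v)\in U$, $\xi\in\Xi$ and $\beta\in\mathbb R$,*

$$
-\Gamma\bar v\le S_\xi(u)\le t+\Gamma\bar v,\qquad t\ge-\Gamma\bar v,\tag{14}
$$

$$
\|v-t\xi\|_\infty\le\Gamma\sqrt j\,\big(S_\xi(u)^++|\beta|\big)+\Gamma k\omega/\sqrt j,\tag{15}
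$$

$$
\|u\|\le\Gamma\sqrt k\,(|t|+\bar v).\tag{16}
$$

**Proof.** *1. One block.* Let $D$ be a power of two with $\sqrt{\ln n}\le D<2\sqrt{\ln n}$, and let $\mathbb F$ be the field with $D$ elements. Let $m$ be least with $D^m\ge j^\alpha$, and put $W=D^{D/2}$. The numbers $D$, $2^m$ and $W$ are all $n^{o(1)}$.

A block has one coordinate $v_{l,\psi}$ for each axis-parallel line $l\subset\mathbb F^m$ and each polynomial $\psi$ of degree less than $D/2$ on $l$. Its length is $M=mD^{m-1}W=j^\alpha n^{o(1)}$. We impose two kinds of linear equations:

- $\sum_\psi v_{l,\psi}=t$ for every line $l$;
- for every point $P$ and every $a\in\mathbb F$, the sum $\sum_{\psi(P)=a}v_{l,\psi}$ is the same for all lines $l$ through $P$.

Let $\Psi$ be a polynomial on $\mathbb F^m$ of degree less than $D/2$ in each variable. The indicator vector $\xi$ of its restrictions to the lines solves these equations with $t=1$. This gives at least $2^{(D/2)^m}$ distinct *words*.

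Fix a word and any solution $(t,v)$. Define

$$
S(l)=\sum_{\psi\ne\Psi|_l}v_{l,\psi},\qquad S(P)=\sum_{\psi(P)\ne\Psi(P)}v_{l,\psi},\qquad w=\max_l\sum_\psi v_{l,\psi}^-.
$$

The value $S(P)$ does not depend on the line $l$ through $P$. Let $\bar S$ be the average of $S(l)$ over all lines.

Distinct polynomials on $l$ differ at half of its points or more. Hence, for $P\in l$,

$$
S(P)\le S(l)+w,\qquad S(l)\le2\operatorname{avg}_{P'\in l}S(P')+w.
$$

So $S(P)+2w$ is at most twice its average along any line through $P$. Using the $m$ directions in turn gives

$$
S(P)+2w\le2^m\operatorname{avg}_{P'\in\mathbb F^m}\big(S(P')+2w\big)\le2^m(\bar S+3w).
$$

Every coordinate of $v-t\xi$ belonging to $l$ has absolute value at most $S(l)+2w$. Therefore

$$
\|v-t\xi\|_\infty\le2^{m+1}(\bar S+3w).\tag{17}
$$

*2. Coupling the blocks.* Take $j$ blocks with a common $t$, so that $k=jM$. Let $\Gamma_0=n^{o(1)}$ be chosen below. For $N\in\{j,k\}$, a random choice gives a sign matrix $H_N$ with $N$ columns and $r=\lceil N/\Gamma_0\rceil$ rows, whose distinct columns have inner products at most $\sqrt{6r\ln N}$ in absolute value. Taking inner products with the columns shows that

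$$
H_Nz=0\quad\Longrightarrow\quad\|z\|_\infty\le\sqrt{6\Gamma_0\ln N/N}\;\|z\|_1.\tag{18}
$$

Let $Hv$ consist of $H_kv$ together with, for each of the $M$ positions, $H_j$ applied to the $j$ entries in that position. On binary vectors $H$ takes at most $(2k+1)^{4k/\Gamma_0}$ values. There are at least $2^{j(D/2)^m}$ concatenations of $j$ words, and $j(D/2)^m=k\,n^{-o(1)}$. So for a suitable $\Gamma_0=n^{o(1)}$, some set $\Xi$ of at least $2^{j(D/2)^m/2}$ concatenations has a common image $h$ under $H$. The Sauer–Shelah lemma [2] provides $I$, with $|I|\ge\ln|\Xi|/\ln(k+1)=k\,n^{-o(1)}$.

Define $U$ by the equations of the blocks and by $Hv=th$. Let $S_\xi$ be the average of $\bar S$ over the blocks.

*3. The inequalities.* Averaged over all lines and blocks, $\sum_\psi v_{l,\psi}^-$ equals $W\bar v$. Since $S(l)=t-v_{l,\Psi|_l}$, this gives (14).

The values of $w$ in the $j$ blocks sum to at most $jW|\beta|+k\omega$. By (17), the $j$ entries of $v-t\xi$ in any one position therefore have $\ell_1$ norm at most

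$$
2^{m+1}\big(jS_\xi(u)+3jW|\beta|+3k\omega\big).
$$

These entries form a vector in the kernel of $H_j$, so (18) gives (15).

Finally, $\|v\|_1=k(t/W+2\bar v)$, so $\|v-t\xi\|_1\le2k(|t|+\bar v)$. Now (18) with $N=k$ gives (16). □

### 5.3 Mixed norm or gauge distance

Identify $U$ with $\mathbb R^d$, so that a data point $x$ is a linear form $u\mapsto\langle u;x\rangle$ on $U$. Put

$$
p=\min\Big\{\frac1{16},\frac{|I|}{2n}\Big\},\qquad\varepsilon=\min\Big\{\varepsilon_0,\ \frac p{256},\ \frac{\sqrt j}{3200\,\Gamma k}\Big\},
$$

with the following parameters.

| | $R$ | $T$ | $\varepsilon_0$ | $\rho$ |
|---|---|---|---|---|
| regular | $3\Gamma\sqrt k$ | $1/(4\Gamma)$ | $1/(6400\,\Gamma^2R\sqrt j)$ | $1$ |
| general | $400\,\Gamma\sqrt j$ | $R$ | $1/(128\,\Gamma R^2)$ | $16R\varepsilon$ |

Each of the three terms defining $\varepsilon$ is $n^{-3/7+o(1)}$ in the regular case, and $n^{-2/5+o(1)}$ in the general case.

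Let $\ell_\xi(u)=t-TS_\xi(u)$, and define the gauge

$$
\lambda(u)=\max\Big\{\|u\|,\ R\max_{\xi\in\Xi}\ell_\xi(u)\Big\}.
$$

The distances are specified by their duals:

- *one gauge* (regular parameters): $\gamma_A^\circ=\gamma_B^\circ=\lambda$;
- *two norms* (regular parameters): $\gamma_A^\circ=\|\cdot\|$ and $\gamma_B^\circ(u)=\max\{\lambda(u),\lambda(-u)\}$;
- *two gauges* (general parameters): $\gamma_A^\circ=\|\cdot\|$ and $\gamma_B^\circ=\lambda$.

For $\xi\in\Xi$, the distribution $\mathbb P_\xi$ is as follows. The mass in each row is shared equally among its forms.

| Population | Linear forms | Mass |
|---|---|---|
| $C_A$ | $0$ | $1/2$ |
| $C_A$ | $-v_e$, all $e$ | $1/8-p$ |
| $C_A$ | $(1-2\xi_e)(v_e-t/2)$, $e\in I$ | $p$ |
| $C_B$ | $t$ and $-t$ | $\rho/8$ || $C_B$ | $v_e$, all $e$ | $\rho/16$ |
| $C_B$ | $0$ | $3/8-3\rho/16$ |

All these forms are bounded in absolute value by $\|u\|$, so Assumption 1 holds. The halfspace with $u=(1,\xi)$ and $\beta=0$ shows that

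$$
f^*\le\rho/(16R).\tag{19}
$$

**Lemma 15** *If $f(u,\beta)\le\rho/(16R)+\varepsilon$ under $\mathbb P_\xi$, then the indicator of $v_e>t/2$ differs from $\xi_e$ for at most $|I|/16$ indices $e\in I$.*

**Proof.** Put $N=\max\{\gamma_A^\circ(-u),\gamma_B^\circ(u)\}$, and let

$$
\zeta=\operatorname{avg}_{e\in I}\big((1-2\xi_e)(v_e-t/2)-|\beta|\big)^+.
$$

Then

$$
f(u,\beta)\ge\frac{|\beta|+\rho(|t|+\bar v)}{16N}+\frac{\omega/16+p\zeta}{\gamma_A^\circ(-u)}.\tag{20}
$$

The second term comes from the second and third rows of the distribution. For $\beta\ge0$, the first term comes from $C_B$. For $\beta<0$, the numerator for $C_B$ is at most $3|\beta|/16$ below its value at $\beta=0$, while the first row contributes $|\beta|/2$.

We claim that $t>0$ and that, for some $\xi'\in\Xi$,

$$
S_{\xi'}(u)^++|\beta|\le\frac t{100\,\Gamma\sqrt j},\qquad\frac\omega{16}+p\zeta\le2\varepsilon\|u\|.\tag{21}
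$$

Note that the second inequality makes the last term of (15) at most $\|u\|/100$.

*Regular case.* Here $N=\max\{\lambda(u),\lambda(-u)\}$. Put $\Phi=|\beta|+|t|+\bar v$ and $\delta=16R\varepsilon\le1/(400\,\Gamma^2\sqrt j)$. By (14), every $\xi'\in\Xi$ satisfies

$$
\begin{aligned}
|\ell_{\xi'}(u)|&\le|t|+\bar v/4&&\text{if }t\le0,\\
3t/4-\bar v/4\ \le\ \ell_{\xi'}(u)&\le t-TS_{\xi'}(u)^++\bar v/4&&\text{if }t>0.
\end{aligned}\tag{22}
$$

By (16), $\|u\|\le R\Phi/3$. Thus $N\le R\Phi$, and the first term of (20) is at least $1/(16R)$. It follows that the second term is at most $\varepsilon$, and that $R\Phi\le(1+\delta)N$. The latter excludes $N=\|u\|$, so $\Phi\le(1+\delta)|\ell_{\xi'}(u)|$ for some $\xi'$.

If $t\le0$, this gives $\bar v\le2\delta|t|\le2\delta\Gamma\bar v$. Then $\bar v=t=0$, and so $u=0$ by (16), which is impossible. Hence $t>0$.

Moreover $\ell_{\xi'}(u)\ge0$, since otherwise (22) would give $\Phi\le\bar v/2$. The upper bound in (22) now yields

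$$
|\beta|+\bar v/2+TS_{\xi'}(u)^+\le\delta t.
$$

This proves the first part of (21). With the lower bound in (22), it also shows that $\ell_{\xi''}(u)>0$ for all $\xi''\in\Xi$. So $\gamma_A^\circ(-u)=\|u\|$ in both regular constructions, and the second part of (21) follows.

*General case.* Now $f\le2\varepsilon$ and $\gamma_A^\circ=\|\cdot\|$, which gives the second part of (21). Put $G=\lambda(u)/R\ge\|u\|/R$. From (20),

$$
|t|\le2G,\qquad|\beta|\le2\rho G,\qquad\omega\le2\rho G.
$$

Since $\bar v\le|\beta|+\omega$ and $\rho\le1/(8\Gamma R)$, we get $\Gamma\bar v\le G/(2R)$.

Suppose $\lambda(u)=\|u\|$. By (14), $S_\xi(u)^++|\beta|\le4G=4\|u\|/R$, so (15) gives $\|v-t\xi\|_\infty\le\|u\|/50$. Then $\|u\|\le2|t|+\|u\|/50<\|u\|$, a contradiction.

Therefore $G=t-RS_{\xi'}(u)$ for some $\xi'$. By (14), $G\le t+G/2$, so $0<G\le2t$. It follows that $S_{\xi'}(u)<t/R$ and $|\beta|\le4\rho t\le t/R$. This proves (21).

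*Rounding.* In both cases (15) and (21) give $\|v-t\xi'\|_\infty\le(t+\|u\|)/100$. Hence $\|u\|\le3t$ and $\|v-t\xi'\|_\infty\le t/25$. So $\xi'_e$ is the indicator of $v_e>t/2$. Each $e\in I$ with $\xi'_e\ne\xi_e$ contributes to the average $\zeta$ a term of at least

$$
t/2-t/25-t/100\ge\|u\|/8.
$$

By (21), the proportion of such indices is at most $16\varepsilon/p\le1/16$. □

It remains to apply the rare-points argument of Ehrenfeucht, Haussler, Kearns and Valiant [6].

**Theorem 16** *The pairs constructed above have $\mathcal E_n\ge n^{-3/7-o(1)}$ for two norms and for one gauge, and $\mathcal E_n\ge n^{-2/5-o(1)}$ for two gauges.*

**Proof.** Choose a binary pattern on $I$ uniformly, and extend it to some $\xi\in\Xi$. Only the third row of $\mathbb P_\xi$ depends on $\xi$. Reveal to the rule the row and index of each observation, which can only help it.

A given $e\in I$ is never drawn from the third row with probability at least $1-np/|I|\ge1/2$. In that event $\xi_e$ remains a fair bit, independent of the output. So the rounded output is wrong on an expected proportion at least $1/4$ of $I$. This proportion therefore exceeds $1/16$ with probability at least $1/8$.

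Whenever it does, Lemma 15 and (19) give $f(\hat\sigma)-f^*>\varepsilon$. Hence $\mathcal E_n\ge\varepsilon/8$. □

This completes the proof of Theorem 1.

**Remark 17** Assumption 2 cannot be removed. The model of [5] also allows sets $S_A^*,S_B^*$ that must lie on their correct closed sides.

Take the $\ell_1$ norm on $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$. Let $S_B^*=\{0\}$ and $S_A^*=\{0\}\cup\{-e_0\pm e_i:1\le i\le k\}$. The feasible halfspaces have $\beta=0$ and $|u_i|\le u_0$. Put half the mass on $C_B$ at the origin. Spread the other half, for $C_A$, uniformly over the points $(e_0-\xi_ie_i)/2$, where the signs $\xi_i$ are unknown. Then

$$
f=\tfrac14\operatorname{avg}_i(1-\xi_iu_i/u_0),\qquad f^*=0.
$$

For $k\ge2n$ at least half of the signs go unobserved, so the minimax error is at least $1/8$. □
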